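# How much positivity does fast quantum sampling of slowly evolving sequences need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orsucci, Briegel and Dunjko showed that the stationary states of a slowly evolving sequence of reversible Markov chains on $N$ points can be prepared with about $N^{1/4}$ reflections each, with only classical memory between steps. Their argument relies on non-negative amplitudes. We determine how far this hypothesis can be weakened, for known families of real states and counting only reflections. If all pairwise overlaps are at least $-\alpha$, where $0\le\alpha<N^{-1/2}$, then one copy of a state can be turned into two with $O((N^{-1/2}-\alpha)^{-1/2})$ expected reflections. Together with the trivial $O(\sqrt N)$ bound, this is optimal for every $\alpha\geq 0$ in all dimensions $N=4^j+1$. Beyond the threshold, with $\alpha\sqrt N$ polylogarithmic, a memory of $N\alpha^2$ qubits is necessary and sufficient, up to factors of $\log N$, for a worst-case cost of $\widetilde O(N^{1/4})$ per step. The sufficiency of classical memory does not extend. With $O(\log N)$ classical bits, the worst-case exponent is strictly above $1/4$ and at most $1/3$ for $\alpha=0$, and it is $1/2$ for $\alpha=3/(4\sqrt N)$.

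## 1 Introduction

Quantum algorithms for Markov chains often use the chain only to reflect around $|\pi\rangle=\sum_x\sqrt{\pi(x)}|x\rangle$, the coherent encoding of its stationary distribution. For a reversible chain with spectral gap $\delta$, one reflection takes $\widetilde O(\delta^{-1/2})$ quantum walk steps [2, 3]. A few reflections move a copy of $|\pi\rangle$ from one chain of a slowly evolving sequence to the next [4]. If every chain must also deliver an output, the copy has to be duplicated along the way.

Duplication is expensive in general. By the complexity-theoretic no-cloning theorem [5, 6], a second copy of an arbitrary $N$-dimensional state costs $\Omega(\sqrt N)$ reflections, as much as the first. Hao, Li, Liu and Zhan recently proved that, for complex Haar-random states, this remains true given any $o(N)$ copies [7].

Orsucci, Briegel and Dunjko [1] found that stationary states are an exception. A state with non-negative amplitudes has a sizeable overlap either with the uniform superposition or with its own samples, and this yields duplication with $\widetilde O(N^{1/4})$ reflections. They proved a matching lower bound, and showed that a few classical samples can replace the stored copy.

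Both halves of their argument refer to the computational basis. The number of reflections needed, however, is unchanged by rotations, so it depends only on the overlaps between the possible states. Non-negative overlaps are a strictly weaker condition than non-negative amplitudes. Vectors with this property need not fit in an orthant of any dimension [8], or even in a cone of positive semidefinite matrices [9].

In this work we find the weakest lower bound on the overlaps that guarantees the speed-up. The exponent $1/4$ holds whenever all overlaps are at least $-(1-\epsilon)/\sqrt N$, for a constant $\epsilon>0$. At $-1/\sqrt N$, duplication can be as hard as preparation from nothing. We obtain the worst-case cost throughout the transition, up to a constant factor, in the dimensions $4^j+1$. We also show that more memory moves the threshold, and that classical memory is already less efficient than quantum memory when the overlaps are non-negative.

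Cloning of structured families has also been studied without oracles, mainly for group orbits [10]. Our upper bounds assume no symmetry. Nehoran and Zhandry [11] separated cloning from transmission over a classical channel by adding an oracle that clones. Our separations use only the reflection around the state.

## 2 Problem and methods

For $\alpha\ge0$, we call a closed set $\mathcal F$ of unit vectors in $\mathbb R^N$ an **$\alpha$-positive family** if
$$\langle\psi|\phi\rangle\ge-\alpha\qquad\text{for all }\psi,\phi\in\mathcal F .$$
Coherent encodings of distributions are $0$-positive. So are canonical purifications $|\sigma^{1/2}\rangle$ of density matrices, such as stationary states of quantum Markov chains. One may always take $N$ to be the dimension of the span of the family.

The algorithm knows $\mathcal F$ but not $\psi\in\mathcal F$. A *query* is a controlled application of $\mathrm R(\psi)=I-2|\psi\rangle\langle\psi|$. All other operations are free, and we make no claim about gate counts. We write $\psi^k$ for $|\psi\rangle^{\otimes k}$, and fidelity means squared overlap.

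### 2.1 Sequential sampling

A sequence $\psi_1,\psi_2,\ldots$ in $\mathcal F$ is slowly evolving if $\langle\psi_t|\psi_{t+1}\rangle^2\ge\eta$ for a constant $\eta>0$. At step $t$ the algorithm may query $\mathrm R(\psi_t)$ and $\mathrm R(\psi_{t+1})$. It outputs a copy of $\psi_t$ and passes a memory register to the next step. The one-time cost of initializing the memory is not counted.

Our algorithms are exact, and we bound their expected cost. Our lower bounds concern algorithms that make at most $T$ queries and reach fidelity $1/2$. By Markov's inequality they also apply to the expected cost of exact algorithms.

### 2.2 Retrying with a single copy

One query implements the measurement $\{|\psi\rangle\langle\psi|,\,I-|\psi\rangle\langle\psi|\}$, which we call a *test* for $\psi$. We use the following form of the alternating measurements of Marriott and Watrous [12].

Suppose we hold a state $a$ for which we can test, and that we can apply $W^{\pm1}$ and measure a projector $Q$. The routine $\mathsf{Try}(W,Q)$ applies $W$, then alternately measures $Q$ and tests for $Wa$ until an outcome is positive. If the test for $Wa$ was positive, it undoes $W$.

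Put $p=\|QWa\|^2$. The state stays in the span of $QWa$ and $(I-Q)Wa$. The first measurement is positive with probability $p$, and each later one with probability $1-p$. So at most two measurements are made on average. With probability at least $p$ the routine returns the normalized state $QWa$, and otherwise it returns $a$ undamaged.

In particular, repeating $\mathsf{Try}(I,|\psi_{t+1}\rangle\langle\psi_{t+1}|)$ turns $\psi_t$ into $\psi_{t+1}$ with $O(1/\eta)$ expected queries.

## 3 Duplication from overlaps

**Theorem 1.** *Let $\mathcal F\subset\mathbb R^N$ be $\alpha$-positive, let $c\ge1$ be an integer, and suppose that*
$$\Delta:=\sqrt{\frac{c}{N+c-1}}-\alpha>0 .$$
*Then one algorithm maps $\psi^c$ exactly to $\psi^{c+1}$ for every $\psi\in\mathcal F$, using $O(c/\sqrt\Delta)$ expected queries.*

For $c=1$ the cost is $O((N^{-1/2}-\alpha)^{-1/2})$. The proof first finds a fixed linear map that weakly couples $\psi^c$ to $\psi^{c+1}$, and then amplifies the coupling.

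### 3.1 Finding a coupling

A special case shows the idea. Draw $\psi,\phi$ independently from a distribution on $\mathcal F$ with $\mathbb E|\psi\rangle\langle\psi|=I/N$, and put $z=\langle\psi|\phi\rangle$. Then $\mathbb Ez\geq0$ and $\mathbb Ez^2=1/N$. Expanding $\mathbb E[(z+\alpha)(1-\sqrt N z)^2]\ge0$ gives
$$\mathbb Ez+N\,\mathbb Ez^3\ \ge\ 2\,(N^{-1/2}-\alpha).$$
Now $\mathbb Ez=\|\mathbb E\psi\|^2$ and $\mathbb Ez^3=\|\mathbb E\psi^3\|^2$, so either the mean or the third moment tensor is large. The mean takes the role of the uniform superposition in [1]. The third moment, read as a map from one register to two, takes the role of copying a classical sample.

Multiplying a one-sided bound by a square is a classical device. It appears in Roth's work on the cosine problem [13] and in Levenshtein's bounds for codes [14].

To treat arbitrary distributions, define for a real linear map $V$ from $k$ registers to $k+1$ registers
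$$\Phi(V,\psi)=2\langle\psi^{k+1}|V|\psi^k\rangle-\|V\psi^k\|^2-\|V^T\psi^{k+1}\|^2 .$$

**Proposition 1.** *Under the hypotheses of Theorem 1, there is a $V$, with $k=c$, such that $\Phi(V,\psi)\ge\Delta/3$ for all $\psi\in\mathcal F$.*

The proof is in App. A.

### 3.2 Amplifying the coupling

We work in $(\mathbb C^N)^{\otimes c}\oplus(\mathbb C^N)^{\otimes(c+1)}$. Let $a=\psi^c\oplus0$ and $b=0\oplus\psi^{c+1}$, and let $P$ project onto their span. The reflection $2P-I$ and the tests for $a$ and $b$ each cost $O(c)$ queries.

Regard $V$ as a map from the first summand to the second, and put $A=V-V^T$. Since $A$ is real and antisymmetric,
$$U_h=(2P-I)(I+hA)(I-hA)^{-1}$$
is unitary for every real $h$. The reflections keep the state near the span of $a$ and $b$, while $A$ slowly rotates $a$ towards $b$. The mechanism is related to the state conversion algorithm of [15]. It needs no bound on $\|V\|$.

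> **Algorithm 1: $\mathsf{Duplicate}$**
>
> **Output:** $\psi^{c+1}$.
>
> **Input:** $\psi^c$; access to $\mathrm R(\psi)$; a map $V$ and a number $g>0$ with $\Phi(V,\psi)\ge g$.
>
> **Algorithm:**
> 1. For each $u\in\{1,\frac12,\frac14,\ldots\}$ with $u\ge g/2$, set $h=1/(20\sqrt{2u})$ and $\ell=\lceil1/(2hu)\rceil$, and run $\mathsf{Try}(U_h^\ell,|b\rangle\langle b|)$. Stop as soon as $b$ is obtained.
> 2. If $b$ was not obtained, return to step 1.

**Proposition 2.** *Algorithm 1 outputs $\psi^{c+1}$ after $O(c/\sqrt g)$ expected queries.*

The proof is in App. B. Taking $g=\Delta/3$ proves Theorem 1.

## 4 Application to slowly evolving sequences

Keep $c$ copies of $\psi_t$ in memory. At each step, make one more copy, output it, and move the other $c$ copies to $\psi_{t+1}$ as in Sec. 2.2. This gives the following.

**Corollary 1.** *Under the hypotheses of Theorem 1, every slowly evolving sequence in $\mathcal F$ can be sampled exactly with $c\lceil\log_2N\rceil$ qubits of memory and $O(c/\sqrt\Delta)$ expected queries per step.*

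One stored copy therefore gives $O(N^{1/4})$ queries per step whenever $\alpha\le(1-\epsilon)/\sqrt N$ for a constant $\epsilon>0$.

For larger $\alpha\le1/4$, take $c=\lceil8N\alpha^2\rceil$. Then $\Delta\ge\frac12\sqrt{c/(2N)}$, and the cost per step is $O(c^{3/4}N^{1/4})$. This is $\widetilde O(N^{1/4})$ when $\alpha\sqrt N$ is polylogarithmic.

## 5 Optimality analysis

Any state can be prepared with $O(\sqrt N)$ queries, by amplitude amplification [16] from a maximally entangled state. For one input copy, the better of this method and Theorem 1 is optimal. We write $x_+=\max\{x,0\}$.

**Theorem 2.** *Let $N=4^j+1$ with $j\ge2$, and let $\alpha\ge0$. There is a finite $\alpha$-positive family in $\mathbb R^N$ on which every $T$-query algorithm for $\psi\mapsto\psi^2$ has average fidelity at most*
$$24\,(T+1)^2\left[(N^{-1/2}-\alpha)_++3/N\right].$$
*In these dimensions, the worst-case cost of duplicating one copy over all $\alpha$-positive families is therefore*
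$$\Theta\!\left(\min\left\{\sqrt N,\ (N^{-1/2}-\alpha)_+^{-1/2}\right\}\right).$$

The family, constructed in App. C, consists of real mutually unbiased bases tilted towards a common direction. Its members have short classical descriptions, which a sequential algorithm could learn and store. A lower bound for long sequences needs a larger family.

**Theorem 3.** *For $1\le m\le2^{-15}N$, there is an $\alpha$-positive family in $\mathbb R^N$ with $\alpha=O(\sqrt{m\log N/N})$ and the following property. Consider a sequential algorithm whose entire memory, including classical bits, has $m$ qubits. Suppose that on every constant sequence its outputs in a given block of $4m$ consecutive steps have joint fidelity at least $1/2$. Then it needs more than $\sqrt{mN}/32$ queries in that block, or $\Omega(\sqrt{N/m})$ per step.*

The proof is in App. D. The bound holds however much work was done before the block.

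Suppose that $\alpha\sqrt N\geq1$ is polylogarithmic. By Sec. 4, $O(N\alpha^2\log N)$ qubits give a cost of $\widetilde O(N^{1/4})$ per step. By Theorem 3, a memory of at most a small constant times $N\alpha^2/\log N$ qubits can force $\widetilde\Omega(\sqrt N)$, provided this number is at least one.

## 6 Classical memory

For non-negative amplitudes, classical memory attains the exponent $1/4$ [1]. This part of the result does depend on the basis.

**Theorem 4.** *Let the memory be a classical string. In (b)–(d), $T$ is the number of queries in any one step of an algorithm that has output fidelity at least $1/2$ on all constant sequences, and the families exist for infinitely many $N$.*

*(a) Slowly evolving sequences in any $0$-positive family can be sampled exactly with $\lceil4\log_2N\rceil$ bits and $O(N^{1/3})$ expected queries per step.*

*(b) For every constant $C$, there are $\kappa>0$ and $0$-positive families on which $C\log_2N$ bits force $T=\Omega(N^{1/4+\kappa})$. There are also $0$-positive families on which $(\log_2N)^C$ bits force $T\ge N^{1/4+\Omega(1/\log\log N)}$.*

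*(c) There are $\frac{3}{4\sqrt N}$-positive families on which $m\ge2$ bits force $T+1=\Omega(\sqrt N/m)$.*

*(d) For every fixed $k\ge1$, there are families of coherent encodings of distributions that can be duplicated with $O(1)$ expected queries, but on which $m\ge1$ bits force $T+1=\Omega(N^{k/(4k+4)}/m^{k/2})$.*

The proofs are in App. E. On the families in (b) and (c), one stored copy gives $O(N^{1/4})$ by Corollary 1.

Part (d) lies within the setting of [1]. Classical memory loses nothing there in the worst case, but on particular families it loses almost the whole factor $N^{1/4}$. Like the hard instances in [1], these distributions do not have full support.

## 7 Discussion

The two conclusions of [1] extend to different degrees. Duplication with $O(N^{1/4})$ reflections follows from a lower bound on overlaps, and it persists until that bound approaches $-1/\sqrt N$. Reaching $\widetilde O(N^{1/4})$ with polylogarithmic classical memory requires more than non-negative overlaps.

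All our bounds count reflections. The map $V$ need not have a small circuit, and the lower bounds do not cover algorithms that use a transition matrix in other ways. We have not determined the best classical-memory exponent for $0$-positive families, the best dependence on $c$ in Theorem 1, or the exact threshold for $c\ge2$.

## Appendix A: Existence of the coupling

Here we prove Proposition 1. Fix a probability measure $\mu$ on $\mathcal F$, draw $\psi,\phi$ independently from it, and put $z=\langle\psi|\phi\rangle$. Define
$$\rho_k=\mathbb E|\psi^k\rangle\langle\psi^k|,\qquad\Gamma_k=\sup_V\mathbb E\,\Phi(V,\psi),$$
where $V$ maps $k$ registers to $k+1$, and $\rho_0=1$. Replacing $V$ by $I\otimes V$ preserves $\Phi$, so $\Gamma_{c-1}\le\Gamma_c$. We show that $\Gamma_c\ge\Delta/2$.

**A candidate map.** Let $e_i$ be orthonormal eigenvectors of $\rho_k$ spanning its support, with eigenvalues $p_i>0$. Put
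$$\tau_{ijl}=\mathbb E\big[\langle e_i|\psi^k\rangle\langle e_j|\psi^k\rangle\langle l|\psi\rangle\big],\qquad S_k=\sum_{ijl}\frac{\tau_{ijl}^2}{p_i+p_j},$$
and take
$$V=\sum_{ijl}\frac{\tau_{ijl}}{p_i+p_j}\,|e_j,l\rangle\langle e_i| .$$
Then $\mathbb E\langle\psi^{k+1}|V|\psi^k\rangle=S_k$. Using $\rho_{k+1}\preceq\rho_k\otimes I$, we also have
$$\mathbb E\|V\psi^k\|^2=\sum_{ijl}\frac{p_i\,\tau_{ijl}^2}{(p_i+p_j)^2},\qquad\mathbb E\|V^T\psi^{k+1}\|^2\le\sum_{ijl}\frac{p_j\,\tau_{ijl}^2}{(p_i+p_j)^2}.$$
The two sums add up to $S_k$. Hence $\Gamma_k\ge S_k$.

**Test kernels.** Put $D=(N+c-1)/c$. For $s>0$ define
$$f_s=\sqrt2\,\langle\psi^{c-1}|e^{-s\rho_{c-1}}|\phi^{c-1}\rangle,\qquad g_s=\sqrt{2D}\,\langle\psi^c|e^{-sD\rho_c}|\phi^c\rangle .$$
Since the family is $\alpha$-positive,
$$\int_0^\infty\mathbb E\big[(z+\alpha)(f_s-g_s)^2\big]\,ds\ge0.\tag{A1}$$
Expanding in the eigenbasis of $\rho_{c-1}$ gives
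$$\mathbb Ef_s^2=2\sum_ip_i^2e^{-2sp_i},\qquad\mathbb E[zf_s^2]=2\sum_{ijl}\tau_{ijl}^2e^{-s(p_i+p_j)}.$$
The corresponding formulas for $g_s$ use $\rho_c$, have an extra factor $D$, and have $sD$ in place of $s$. Integrating over $s$,
$$\int\mathbb Ef_s^2=\int\mathbb Eg_s^2=1,\qquad\int\mathbb E[zf_s^2]=2S_{c-1},\qquad\int\mathbb E[zg_s^2]=2S_c.\tag{A2}$$
Moreover $\mathbb E[f_sg_s]\ge0$, because it is a positive semidefinite quadratic form evaluated at $\mathbb E\psi^{2c-1}$.

**The cross term.** Take spectral decompositions
$$\rho_c=\sum_ia_i|v_i\rangle\langle v_i|,\qquad\rho_{c-1}\otimes I=\sum_jb_j|w_j\rangle\langle w_j|,$$
where all $a_i>0$ and the $w_j$ form a complete basis. Since $zf_s=\sqrt2\langle\psi^c|e^{-s\rho_{c-1}}\otimes I|\phi^c\rangle$,
$$\mathbb E[zf_sg_s]=2\sqrt D\sum_{ij}a_i^2\langle v_i|w_j\rangle^2e^{-s(b_j+Da_i)}.$$
Therefore
$$\int\mathbb E[zf_sg_s]\,ds=\sum_{ij}a_i\langle v_i|w_j\rangle^2\,\frac{2\sqrt D}{D+b_j/a_i}.$$
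The weights $a_i\langle v_i|w_j\rangle^2$ sum to one. Let $\Pi$ project onto the symmetric subspace, which contains every $v_i$. The weighted mean of $b_j/a_i$ is
$$\sum_i\langle v_i|\rho_{c-1}\otimes I|v_i\rangle\le\operatorname{tr}\big[\Pi(\rho_{c-1}\otimes I)\big]=1+\frac{N-1}{c}=D .$$
Here we used that $\|\Pi(\psi^{c-1}\otimes e)\|^2$ equals $1$ for $e=\psi$, and $1/c$ for a unit vector $e\perp\psi$. The function $x\mapsto2\sqrt D/(D+x)$ is convex and decreasing, so Jensen's inequality gives
$$\int\mathbb E[zf_sg_s]\,ds\ge D^{-1/2}.\tag{A3}$$

**Conclusion.** Substituting (A2) and (A3) in (A1) gives
$$0\le2S_{c-1}+2S_c-2D^{-1/2}+2\alpha\le4\Gamma_c-2\Delta .$$
Thus $\Gamma_c\ge\Delta/2$ for every $\mu$.

The function $\mathbb E_\mu\Phi(V,\psi)$ is continuous, concave in $V$ and affine in $\mu$. The probability measures on $\mathcal F$ form a weakly compact convex set. By Sion's minimax theorem,
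$$\sup_V\min_{\psi\in\mathcal F}\Phi(V,\psi)=\min_\mu\sup_V\mathbb E_\mu\Phi(V,\psi)\ge\Delta/2 .$$
Some $V$ therefore achieves at least $\Delta/3$ on all of $\mathcal F$. ∎

## Appendix B: Analysis of the duplication algorithm

Here we prove Proposition 2. Put $\gamma=\langle b|A|a\rangle$ and $J=|b\rangle\langle a|-|a\rangle\langle b|$, so that $PAP=\gamma J$. The hypothesis on $\Phi$ gives
$$2\gamma^2\le\|Aa\|^2+\|Ab\|^2\le2\gamma-g .$$
Hence $g/2\le\gamma\le1$ and $\|AP\|\le\sqrt{2\gamma}$.

One value of $u$ in step 1 satisfies $u/2<\gamma\le u$. For this value put $\theta=2h\gamma$ and $L=I-hA$. Then
$$h\|AP\|\le\tfrac1{20},\qquad\theta\le\tfrac{\sqrt2}{20},\qquad\tfrac12\le\ell\theta\le1.08 .$$
For a unit vector $y$ in the range of $P$,
$$U_hLy=(2P-I)(y+hAy)=Ly+\theta Jy .$$
It follows that
$$U_hLy-Le^{\theta J}y=\theta hAJy-L(e^{\theta J}-I-\theta J)y .$$
The right side has norm at most $\theta/20+1.05\,\theta^2/2\le\theta/10$.

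Sum this error over $\ell$ iterations, and use $\|Ly-y\|\le1/20$ at both ends. We obtain
$$\|U_h^\ell a-e^{\ell\theta J}a\|\le\frac1{10}+\frac{\ell\theta}{10}\le0.208 .$$
Thus $|\langle b|U_h^\ell|a\rangle|\ge\sin(1/2)-0.208>1/4$.

Unsuccessful calls to $\mathsf{Try}$ return $a$ exactly, so each pass through step 1 succeeds with probability at least $1/16$. The expected cost of a pass is $\sum_uO(c/\sqrt u)=O(c/\sqrt g)$. ∎

## Appendix C: Lower bound at the threshold

Here we prove Theorem 2. We purify the algorithm and regard its state as a vector-valued function $\Psi(\psi)$, with norm $\|\Psi\|_\mu=(\mathbb E\|\Psi(\psi)\|^2)^{1/2}$. The notation $\langle\psi|\Psi\rangle$ denotes contraction of one register with $\psi$.

**Proposition 3.** *Let $\rho=\mathbb E|\psi\rangle\langle\psi|$. Suppose that $\|\rho\|\le\nu$ and that*
$$\operatorname{Var}\langle\psi|W|\psi\rangle\le\nu\,\mathbb E\|W\psi\|^2$$
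*for every complex $N\times N$ matrix $W$. Then a $T$-query algorithm for $\psi\mapsto\psi^2$ has average fidelity at most $4(T+1)^2\nu$.*

*Proof.* Call $\Lambda$ linear if $\Lambda(\psi)=\sum_eW_e\psi\otimes|e\rangle$ for fixed matrices $W_e$. If $\|\Lambda\|_\mu\le1$, the hypothesis gives
$$\langle\psi|\Lambda\rangle=w+\xi(\psi),\qquad\|w\|\le1,\quad\|\xi\|_\mu\le\sqrt\nu,\tag{C1}$$
where the constant vector $w$ is the mean.

The initial state is linear, and fixed unitaries preserve the distance to the space of linear functions. Before a query, let $\Lambda$ be the orthogonal projection of the state onto this space. If $C$ projects onto the control being on, the query maps $\Lambda$ to
$$\Lambda-2\psi\otimes Cw-2\psi\otimes C\xi .$$
The first two terms are linear, and the query preserves the norm of $\Psi-\Lambda$. So each query increases the distance by at most $2\sqrt\nu$.

The final state is therefore within $2T\sqrt\nu$ of a linear $\Lambda$ of norm at most one. Apply (C1) to the first output register and then contract the second. This gives $\|\langle\psi^2|\Lambda\rangle\|_\mu\le\sqrt{\|\rho\|}+\sqrt\nu$. The square root of the average fidelity is thus at most $(2T+2)\sqrt\nu$. ∎

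**The family.** Put $n=4^j$. The space $\mathbb R^n$ contains $n/2$ orthonormal bases such that vectors from different bases have overlap $\pm n^{-1/2}$ [17]. Let $x$ be uniform over these $n^2/2$ vectors, so that $\mathbb E\,xx^T=I/n$.

If each vector is given a random sign, $\|\mathbb Ex\|^2$ has mean $2/n^2$. Fix signs with $\|\mathbb Ex\|^2\le2/n^2$, and define
$$\lambda=\max\{n^{-1/2}-\alpha,\ 2/n\},\qquad\psi=\sqrt\lambda\oplus\sqrt{1-\lambda}\,x\in\mathbb R^{n+1}.$$
All overlaps are at least $\lambda-n^{-1/2}\ge-\alpha$.

**Second moments.** Let $G=\operatorname{diag}(\lambda,\frac{1-\lambda}n,\ldots,\frac{1-\lambda}n)$. The matrix $G^{-1/2}\rho\,G^{-1/2}-I$ has norm $\sqrt n\|\mathbb Ex\|\le1/2$. Hence
$$\frac{1-\lambda}{2n}\,I\preceq\rho\preceq\frac{3\lambda}2\,I.\tag{C2}$$

**Variance.** The matrices $xx^T-I/n$ from different bases are orthogonal. Within one basis their Gram matrix is a projector. Their full Gram matrix therefore has norm one, and every $n\times n$ matrix $W'$ satisfies
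$$\mathbb E\,|x^TW'x-\operatorname{tr}W'/n|^2\le2\|W'\|_F^2/n^2\le\lambda\|W'\|_F^2/n .$$
Write $W=\begin{pmatrix}w_0&u^T\\v&W'\end{pmatrix}$. Then
$$\langle\psi|W|\psi\rangle=\lambda w_0+\sqrt{\lambda(1-\lambda)}\,(u^Tx+x^Tv)+(1-\lambda)\,x^TW'x .$$
The variance of a sum of three terms is at most three times the sum of their variances. With (C2), this gives
$$\operatorname{Var}\langle\psi|W|\psi\rangle\le\frac{3\lambda(1-\lambda)}n\|W\|_F^2\le6\lambda\,\mathbb E\|W\psi\|^2 .$$
Proposition 3 applies with $\nu=6\lambda$. Finally, $\lambda\le(N^{-1/2}-\alpha)_++3/N$, which proves Theorem 2. ∎

## Appendix D: Lower bound with bounded quantum memory

Here we prove Theorem 3. We track polynomial degree in stages, in the manner of the progress measure of [7]. The Haar and random-phase ensembles used there have no useful lower bound on their overlaps, so we work with a code.

**The family.** Let $r=\lceil12m\log_2N\rceil+2$ and $\alpha=\sqrt{2r/N}$. Choose $a_1,\ldots,a_N\in\mathbb F_2^r$ independently and uniformly. For $s\in\mathbb F_2^r$ put
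$$\chi_x(s)=(-1)^{a_x\cdot s},\qquad\psi_s=N^{-1/2}\sum_x\chi_x(s)|x\rangle .$$
Some nonempty set of at most $12m$ of the $a_x$ sums to zero with probability at most $N^{12m}2^{-r}\le1/4$. The overlap of $\psi_s$ and $\psi_{s'}$ depends only on $s+s'$. By Hoeffding's inequality, some overlap is below $-\alpha$ with probability at most $2^re^{-r}<1/2$.

Fix a choice for which neither event occurs, and let $s$ be uniform. The family is $\alpha$-positive, and the functions $\chi_S=\prod_{x\in S}\chi_x$ with $|S|\le6m$ are orthonormal.

**One contraction.** Let $\mathcal P_d$ consist of the combinations of the $\chi_S$, $|S|\le d$, with vector coefficients. Set $\mathcal P_d=0$ for $d<0$. For $d<6m$ and $\Psi=\sum_{x,S}\chi_S|x\rangle\otimes w_{x,S}\in\mathcal P_d$,
$$\langle\psi|\Psi\rangle=N^{-1/2}\sum_{x,S}\chi_{S\triangle\{x\}}\,w_{x,S}\in\mathcal P_{d+1}.$$
The terms with $x\in S$ lie in $\mathcal P_{d-1}$. Among the others, each character occurs at most $d+1$ times. By Cauchy–Schwarz,
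$$\operatorname{dist}(\langle\psi|\Psi\rangle,\mathcal P_{d-1})\le\sqrt{(d+1)/N}\,\|\Psi\|_\mu.\tag{D1}$$
A query therefore maps $\Psi$ into $\mathcal P_{d+2}$, and to within $2\sqrt{(d+1)/N}\|\Psi\|_\mu$ of $\mathcal P_d$.

**Growth of the degree.** Suppose first that the algorithm starts in a state independent of $s$ and makes $T\le\sqrt{mN}/32$ queries. Let $E_j$ be the distance of its state from $\mathcal P_{2j-2}$. Then $E_0=1$, and initially $E_j=0$ for $j\ge1$.

For $1\le j\le m$, split the state orthogonally into a part in $\mathcal P_{2j-4}$, a further part in $\mathcal P_{2j-2}$, and a remainder. After a query the first part is still in $\mathcal P_{2j-2}$. The second has norm at most $E_{j-1}$, and the remainder has norm $E_j$. So a query increases $E_j$ by at most $2\sqrt{2m/N}\,E_{j-1}$. By induction, at the end
$$E_m\le\binom Tm\big(2\sqrt{2m/N}\big)^m\le\left(\frac{2\sqrt2\,eT}{\sqrt{mN}}\right)^m<4^{-m}.$$

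**The outputs.** Project the final state onto $\mathcal P_{2m-2}$ and contract its $4m$ output registers with $\psi$, one at a time. Split each contraction of a term in $\mathcal P_d$ into its projection onto $\mathcal P_{d-1}$ and a remainder in $\mathcal P_{d+1}$. The first choice does not increase the norm. By (D1), the second multiplies it by at most $\sqrt{6m/N}\le2^{-6}$.

This produces $2^{4m}$ terms. A term that takes the second choice $u$ times lies in $\mathcal P_{2u-2m-2}$, so it vanishes unless $u>m$. The total norm is thus at most $2^{4m}2^{-6m}=4^{-m}$. Adding $E_m$ and squaring, the average joint fidelity is below $4\cdot16^{-m}$.

**The memory.** At the start of the block, the memory is in some $m$-qubit state $\sigma_s\preceq I$. As in [18], replacing it by the maximally mixed state lowers the fidelity by a factor of at most $2^m$. The true average fidelity is therefore below $4\cdot8^{-m}\le1/2$. ∎

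## Appendix E: Bounds for classical memory

### E.1 The algorithm of Theorem 4(a)

**A measure-and-prepare scheme.** Consider a real POVM $\{M_y\}$ with real unit vectors $g_y$ as guesses. Its fidelity on $\psi$ is
$$F_\psi=\sum_y\langle\psi|M_y|\psi\rangle\,f_y,\qquad f_y=\langle g_y|\psi\rangle^2 .$$
This is linear in $\sum_yM_y\otimes|g_y\rangle\langle g_y|$. These operators form a compact convex set, and by Carathéodory's theorem each can be realized with at most $N^4$ outcomes.

Fix a measure $\mu$ on $\mathcal F$, and let $F$ be the best average fidelity. With $\psi,\phi,z$ as in App. A, put
$$X=(\rho_1+I/N)^{-1/2},\qquad K=\langle\psi|X|\phi\rangle .$$
Always guessing the direction of $\mathbb E\psi$ shows that $F\ge\mathbb Ez$.

The operators $X|\phi\rangle\langle\phi|X\,d\mu(\phi)$ integrate to at most $I$, so they extend to a POVM. Guessing $\phi$ gives $F\ge\mathbb E[z^2K^2]$. Guessing $X\phi/\|X\phi\|$ gives $F\ge\mathbb EK^4/N$, since $\|X\|^2\le N$.

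Convexity of $p\mapsto p^2(p+1/N)^{-1/2}$ gives $\mathbb E[zK]=\operatorname{tr}(\rho_1^2X)\ge(2N)^{-1/2}$. Since $z\ge0$, Hölder's inequality and Cauchy–Schwarz yield
$$(2N)^{-3/2}\le(\mathbb Ez)^2\,\mathbb E[z|K|^3]\le F^2\sqrt{\mathbb E[z^2K^2]\,\mathbb EK^4}\le F^3\sqrt N .$$
By the minimax theorem, one scheme has $F_\psi\ge N^{-2/3}/\sqrt2$ for all $\psi\in\mathcal F$.

**Writing the memory.** Map one copy of $\psi$ isometrically to $a=\sum_y|y\rangle\otimes M_y^{1/2}\psi\otimes g_y$. One query tests for $a$. Let $Q$ project the last register onto $\psi$, so that $\|Qa\|^2=F_\psi$.

Fixed-point amplitude amplification [19] gives a unitary $W$, using $O(N^{1/3})$ queries, with $QWa\propto Qa$ and $\|QWa\|^2\ge1/2$. Repeat $\mathsf{Try}(W,Q)$ until it succeeds, then measure and store $y$. This value has probability $\langle\psi|M_y|\psi\rangle f_y/F_\psi$. Hence $\mathbb E[1/f_y]\le1/F_\psi$.

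**Reading the memory.** Amplitude amplification with unknown overlap [16] prepares $\psi$ exactly from $g_y$ with $O(f_y^{-1/2})$ expected queries. By Jensen's inequality, the average over $y$ is $O(N^{1/3})$.

At step $t$, prepare two copies of $\psi_t$ in this way and output one. Move the other to $\psi_{t+1}$ and use it to write the new memory. ∎

### E.2 The lower bounds of Theorem 4(b)–(d)

We use a moment version of the hybrid argument [20] with classical advice [21]. For a random state $\psi$ and $p\ge2$, define
$$B_p=\max_{\|a\|=1}\big(\mathbb E|\langle a|\psi\rangle|^p\big)^{1/p}.$$

**Proposition 4.** *Suppose that an algorithm receives $m$ classical bits depending arbitrarily on $\psi$, makes $T$ queries, and outputs $\psi$ with average fidelity at least $1/2$. Then*
$$2T+1\ge2^{-1/2-m/p}/B_p .$$

*Proof.* Fix the string $y$ and run the algorithm with all queries replaced by the identity. Let $\sigma_1,\ldots,\sigma_T$ be the states of the query register and $\sigma_0$ the output. None of them depends on $\psi$. Restoring the queries one at a time shows that the true fidelity satisfies
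$$\sqrt{F_y(\psi)}\le\sqrt{\langle\psi|\sigma_0|\psi\rangle}+2\sum_{i=1}^T\sqrt{\langle\psi|\sigma_i|\psi\rangle}.$$
Each square root on the right has $L^p$ norm at most $B_p$, by the triangle inequality in $L^{p/2}$. Hence $\max_y\sqrt{F_y}$ has $L^p$ norm at most $2^{m/p}(2T+1)B_p$. Its $L^2$ norm is at least $2^{-1/2}$. ∎

On a constant sequence, the memory received by any one step is such a string. It remains to bound $B_p$ for three families.

**Moments on spheres.** A polynomial $f$ of degree $k$ in independent standard Gaussians satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$ [22]. The same holds for independent uniform unit vectors if $f$ is homogeneous in each of them. Indeed, the Gaussian version of $f$ is the spherical version times an independent radial factor, whose $L^p$ norm is at least its $L^2$ norm.

**Part (c).** Let $v$ be a uniform unit vector in $\mathbb R^d$, and put
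$$\zeta_v=\sqrt{\tfrac d{d-1}}\,\big(vv^T-I/d\big).$$
This is a unit vector in the space of traceless symmetric matrices, of dimension $N_0=(d+2)(d-1)/2$. Overlaps are at least $-1/(d-1)$, which is at least $-3/(4\sqrt{N_0})$ for $d\ge25$.

For $a$ in this space, $\langle a|\zeta_v\rangle$ is a quadratic form in $v$ with $L^2$ norm $\|a\|/\sqrt{N_0}$. So $B_p\le p/\sqrt{N_0}$. Proposition 4 with $p=m$ and $N=N_0$ proves (c).

**Part (b).** Take independent uniform unit vectors $v_1,\ldots,v_n\in\mathbb R^d$ and set
$$\psi=v_1v_1^T\otimes\cdots\otimes v_nv_n^T,\qquad N=\big(d(d+1)/2\big)^n .$$
Overlaps are products of squares, so the family is $0$-positive. Each factor has the orthogonal decomposition
$$vv^T=d^{-1/2}\,(I/\sqrt d)+\sqrt{1-1/d}\;\zeta_v .$$
Decompose a unit vector $a$ into orthogonal components $a_S$, where $S\subseteq[n]$ is the set of traceless factors. The contribution of $a_S$ to $\langle a|\psi\rangle$ is a quadratic form in each $v_i$ with $i\in S$. Its $L^2$ norm is
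$$d^{-(n-|S|)/2}\left(\frac2{d(d+2)}\right)^{|S|/2}\|a_S\|,$$
and its $L^p$ norm is at most $p^{|S|}$ times as large. Summing over $S$ and applying Cauchy–Schwarz,
$$B_p^2\le\left(\frac1d+\frac{2p^2}{d^2}\right)^n .$$
Choose an integer $p\ge2$ and $d=20p^2$. Then
$$\frac{B_p^{-4}}N\ge\left(\frac2{1.21\,(1+1/d)}\right)^n\ge1.6^n .$$
Since $1.6^{1/4}\,2^{-1/10}>1.04$, Proposition 4 gives
$$2T+1\ge2^{-1/2}\,N^{1/4}\,1.04^{\,n}\qquad\text{whenever }m\le pn/10 .$$

Note that $\log_2N\le2n\log_2d$. For $m=C\log_2N$, fix $p$ with $p\ge20C\log_2(20p^2)$ and let $n$ grow. Then $1.04^n$ is a fixed positive power of $N$.

For $m=(\log_2N)^C$, we may assume that $C$ is a positive integer and take $p=n^C$. Then $m\le pn/10$ for large $n$, and $n=\Theta(\log N/\log\log N)$. This proves (b).

**Part (d).** For a uniformly random function $f:[q]\to[q]$, put
$$\phi=q^{-1/2}\sum_x|x,f(x)\rangle,\qquad\psi=\frac{\phi^k\oplus\phi^{k+1}}{\sqrt2}.$$
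The amplitudes are non-negative, and $N=q^{2k}+q^{2k+2}$.

In the plane spanned by $\phi^k\oplus0$ and $0\oplus\phi^{k+1}$, the measurement of the summand and the test for $\psi$ are mutually unbiased. Alternating them converts any of these three states into any other with $O(1)$ expected queries.

To duplicate $\psi$, convert it to $\phi^{k+1}$, set one factor aside, and convert the remaining $\phi^k$ back to $\psi$. After $k$ rounds, convert the $k$ spare factors into a second copy of $\psi$. The expected cost is $O(k)$.

For the lower bound, note that $B_{2m}^{2m}\le\|\mathbb E|\psi^m\rangle\langle\psi^m|\|$. This operator has the same norm as the normalized Gram matrix of the states $\psi^m$. That matrix is non-negative with constant row sums $\mathbb Ez^m$, where $z$ is the overlap of two independent members.

Now $z\le(Y/q)^k$, where $Y$ counts the agreements of two random functions. The factorial moments of $Y$ are at most one. So $\mathbb EY^j$ is at most the number of partitions of a $j$-element set, which is at most $j^j$. Therefore
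$$B_{2m}\le(km/q)^{k/2}.$$
Since $q^{k/2}=\Omega(N^{k/(4k+4)})$, Proposition 4 with $p=2m$ proves (d). ∎
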